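# CODEX: Subquadratic Space and Query Time for Exact Density-Based Clustering under All Parameters

Claude

*Autonomous unpublished manuscript*

Density-based clustering depends on a radius $\varepsilon$ and a size threshold $MinPts$, which users typically find by trial. For $n$ objects and an arbitrary symmetric distance function, published exact solutions have one of three drawbacks in the worst case: (a) *Quadratic time* per trial. (b) *Quadratic space*. (c) *Restricted* parameters, as in the linear-space index FINEX, which varies only one parameter at a time.

We present CODEX, a static index that returns an exact clustering for *every* pair $(\varepsilon, MinPts)$. For every fixed $a>0$ there is a $b>0$ such that the following holds. With $O(n^{1+a})$ words, a query needs only $O(n^{2-b})$ distance evaluations, although its other work may exceed $n^2$. With $O(n^{3/2+a})$ words, the *entire* query takes $O(n^{2-b})$ time, where an evaluation counts as one step. The first space exponent is the right threshold: an index of size $n^{1+o(1)}$ needs $n^{2-o(1)}$ evaluations, even for metrics. Both indexes are built in (expected) polynomial time. The constant $b$ is very small, so the results are theoretical.

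CCS Concepts: • **Information systems → Clustering**; • **Theory of computation → Data structures design and analysis**.

Additional Key Words and Phrases: density-based clustering, index, DBSCAN, FINEX, space-time tradeoff

## 1 INTRODUCTION

DBSCAN [9] calls an object a *core* if at least $MinPts$ objects lie within distance $\varepsilon$ of it, and it forms clusters by linking nearby cores. It needs only a symmetric distance function, so it applies to sets, sequences and vectors alike. This generality has a cost: a single run may evaluate all pairwise distances, and each new parameter setting requires a new run.

***State-of-the-Art Index.*** Thiel et al. [19] address this problem with FINEX, a linear-space index that is built for a generating pair $(\varepsilon, MinPts)$. It returns exact clusterings when either the radius is decreased or the size threshold is increased. These settings form two line segments in the parameter plane. The whole plane can be covered by storing one cluster hierarchy per value of $MinPts$, but this takes as much space as the distance matrix. This leaves a basic question: *how small can an index be if it covers both parameters and is still polynomially cheaper to query than recomputation?*

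***CODEX.*** We show that any space exponent above 1 suffices when cost is measured in distance evaluations, and that exponent 1 does not. FINEX saves space because clusterings along a segment are nested. Clusterings in different parts of the plane can be independent, so we need a different principle. Our **cod**ed ind**ex** stores bitwise sums of data that belong to many parameter settings. A query evaluates a small fraction of the distances and uses them to cancel the contributions of all other settings.

***Contributions.*** All results hold for any data type. The upper bounds do not use the triangle inequality.

(1) *Almost-Linear Space:* For every fixed $a\in(0,1/2]$, an index of $O(n^{1+a})$ words answers all queries exactly with $O(n^{2-b})$ distance evaluations, where $b=2^{-O(1/a)}$. The remaining work is $O(n^{2+b})$ (Theorem 5.3).

(2) *Subquadratic Time:* For every such $a$, an index of $O(n^{3/2+a})$ words answers all queries exactly in $O(n^{2-b})$ total time, for some $b>0$ and unit-cost evaluations. The space bound includes working memory (Theorem 5.7). To our knowledge, this is the first index for all parameters and arbitrary distances whose space and query time are both polynomially below $n^2$.

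(3) *Threshold:* An index of $S$ bits, $n\le S\le n^2/1200$, needs $\Omega(n^3/S)$ evaluations per query in the worst case (Theorem 6.1). Hence no linear-space index, FINEX included, can be extended to both parameters with a polynomial saving.

(4) *Columns of a Matrix Product:* Result (2) rests on a theorem of independent interest. Given read access to two $n\times n$ matrices over $\mathbb F_2$ and a precomputed summary of $O(n^{1+a})$ bits, any column of their product can be computed in $O(n^{2-\gamma})$ time, for some $\gamma>0$ (Theorem 4.4).

Our savings are asymptotic. They are far too small to matter on real datasets, and we report no experiments.

***Paper Outline.*** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the coding tools. Section 5 presents the two indexes and Section 6 the lower bound. Section 7 concludes. The proofs are in Appendix A.

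## 2 RELATED WORK

***Indexing Structures.*** OPTICS [4] and HDBSCAN [5] represent all radii for one value of $MinPts$, up to the treatment of border objects. FINEX [19] is exact and adds queries over $MinPts$ at the generating radius. CORE-SG [17] supports the hierarchies for all $MinPts\le K$ with a graph of $O(nK)$ edges, which is quadratic when $MinPts$ is unrestricted.

***Faster Recomputation.*** Exact DBSCAN is subquadratic in low-dimensional Euclidean space [8], and it can be accelerated under assumptions on the doubling dimension [16]. AnyDBC [15] prunes neighborhood computations by means of the triangle inequality. None of these gives a subquadratic guarantee for arbitrary distances.

***Function Inversion.*** Inversion tradeoffs [10, 11] are a common way to shrink an index. Applied to the $n$ distances of each object separately, the cited tradeoffs save nothing with fewer than about $\sqrt n$ words per object. CODEX codes across objects and needs only $n^a$ words per object.

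***Coded Caching.*** Serving many demands with one sum is the idea of coded caching [14]. Alon, Moitra and Sudakov [3] construct nearly complete graphs that decompose into large induced matchings, and Shanmugam, Tulino and Dimakis [18] turn these graphs into caching schemes. Lemma 4.2 is the construction of [3], rewritten so that the matching of an edge is identified by a *sum*. Lemma 4.3 is the corresponding caching scheme. We contribute their use for indexing and the layered decoder of Theorem 4.4.

***Matrix Data Structures.*** Larsen and Williams [12] and Chakraborty, Kamma and Larsen [7] save probes in Boolean matrix-vector products by remembering sparse regions of the matrix. Lemma 5.2 adapts this idea to connectivity at all radii, and Theorem 6.1 adapts the encoding argument of [7]. Those upper bounds count only probes. Alman and Vassilevska Williams [2] retrieve entries of *thin* products after fast preprocessing. We allow slow preprocessing, but treat square products in small space. We also use rectangular matrix multiplication [13] and the graph sketches of Ahn, Guha and McGregor [1].

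## 3 PRELIMINARIES

### 3.1 Density-Based Clustering

The dataset is $D=[n]=\{1,\dots,n\}$, with a symmetric function $d:D\times D\to\mathbb R_{\ge0}$ such that $d(p,p)=0$. We write $k$ for $MinPts$. A *query* is a pair $(\varepsilon,k)$ with $\varepsilon\ge 0$ and $k\in[n]$. For larger $k$, all objects are noise.

Let $N_\varepsilon(p)=\{v\in D: d(p,v)\le\varepsilon\}$, and let $G_\varepsilon$ be the graph that joins distinct objects at distance at most $\varepsilon$. An object $p$ is a *core* if $|N_\varepsilon(p)|\ge k$. A non-core is a *border object* if it is adjacent to a core, and *noise* otherwise.

*Definition 3.1 (Solution).* A *solution* for $(\varepsilon,k)$ consists of

(1) the set $C$ of cores,
(2) the connected components of $G_\varepsilon[C]$, and
(3) for each border object, one adjacent core, called its *anchor*.

Adding each border object to the component of its anchor yields an exact clustering in the sense of [19, Definition 3.5].

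### 3.2 Cost Model

We use a word RAM. A word holds $O(\log n)$ bits or one distance value, and distance values are only copied and compared. An *evaluation* returns $d(p,v)$ for given identifiers $p,v$ and counts as one step. The index is built once and is read-only afterwards. Its size does not include the objects.

If an evaluation takes time $\tau$, our time bounds grow by at most a factor $\tau$. Theorem 5.3 is of interest when evaluations are expensive. Theorem 5.7 also gives a saving when they are cheap, as for the Jaccard distance on small sets.

Throughout, $a\in(0,1/2]$ is fixed, hidden constants may depend on $a$, and $n$ is sufficiently large. Logarithms have base 2, and $\tilde O$ hides polylogarithmic factors.

### 3.3 Limitations of Nesting

Clusters are nested when $\varepsilon$ decreases or $k$ increases [19, Propositions 3.9 and 5.7]. If both parameters increase, nesting fails. For each setting we then have to learn which objects are cores and how they are connected. Both tasks appear to require all distances.

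## 4 CODING TABLES AND PRODUCTS

Let $T[p,k]$ be the $k$-th nearest object of $p$. One *row* of $T$ can be computed with $n$ evaluations, but a query needs a *column*.

*Example 4.1.* Consider two objects $p,v$ and two thresholds $k,k'$. We store the single word $T[v,k]\oplus T[p,k']$. The query for $k$ computes row $p$, cancels $T[p,k']$ and obtains $T[v,k]$. The query for $k'$ proceeds symmetrically with row $v$. One stored word thus halves the work of both queries.

***Additive Codes.*** The following lemma scales this example up.

LEMMA 4.2 (ADDITIVE CODE, AFTER [3]). *There is a constant $\beta=\beta(a)$ with $2^{-O(1/a)}\le\beta\le a$ such that, for every $M\ge2$, there exist*

- *an integer $L$ with $M\le L=O(M^{1+a})$,*
- *maps $f,g:[M]\to\mathbb Z_{\ge0}$ with $f(x)+g(y)<L$ for all $x,y$, and*
- *sets $R_y\subseteq[M]$ of size $O(M^{1-\beta})$ for $y\in[M]$,*

*with the following property:*

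$$f(x)+g(y)=f(x')+g(y')\ \text{ and }\ x,x'\notin R_y\quad\Longrightarrow\quad (x,y)=(x',y').\tag{1}$$

*The maps are computable in polynomial time, and each $R_y$ can be listed in $\tilde O(M)$ time.*

Let $T$ be an $M\times M$ table of vectors over $\mathbb F_2$. Its *encoding* is the array of length $L$ whose entry $z$ is the sum of all $T[x,y]$ with $f(x)+g(y)=z$.

To *decode* column $y$, we obtain the rows in $R_y$ and subtract all their cells from a copy of the encoding. By (1), for each $x\notin R_y$, position $f(x)+g(y)$ now holds exactly $T[x,y]$. The other cells of the column lie in the rows that we obtained. Decoding takes $O(L+M|R_y|)$ vector operations.

LEMMA 4.3 (COLUMNS FROM ROWS). *A table with $n$ rows, $2\le M\le n$ columns and cells of $\lambda$ words of bits has a summary of $O(\lambda nM^a)$ words. Any column can be recovered from the summary and $O(nM^{-\beta})$ rows. This takes $O(\lambda nM^{1-\beta})$ additional time and $O(\lambda nM^a)$ memory.*

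***Products.*** Connectivity leads to tables of the form $AB$. Lemma 4.3 saves no time on them, since the direct computation of even one row of $AB$ takes $n^2$ steps.

THEOREM 4.4 (COLUMNS OF A PRODUCT). *There is a constant $\gamma=\gamma(a)>0$ such that any two matrices $A,B\in\mathbb F_2^{n\times n}$ have a summary of $O(n^{1+a})$ bits, computable in polynomial time, with the following property. Given the summary and constant-time access to the entries of $A$ and $B$, any column of $AB$ can be computed in $O(n^{2-\gamma})$ time and $O(n^{1+a})$ memory.*

Intuitively, we split row and column numbers into a constant number of digits, apply one additive code per digit, and decode one digit at a time. The rows needed for the current digit come from a thin matrix product, which can be computed in almost optimal time. The later digits are never expanded. Since their codes are additive, they are carried along as exponents of polynomials. This causes an overhead, so we choose each code to have an overhead smaller than the savings of all earlier codes.

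## 5 CLUSTERING WITH CODEX

### 5.1 Almost-Linear Space

***Finding the Cores.*** Lemma 4.3, applied to the table of nearest objects, solves the first task.

LEMMA 5.1 (CORES). *With an index of $O(n^{1+a})$ words, the cores of any query can be found with $O(n^{2-\beta})$ evaluations, in $\tilde O(n^{2-\beta})$ time and $O(n^{1+a})$ memory.*

***Connecting the Cores.*** Algorithm 1 maintains a partition of the cores into *fragments*. A pair is *open* if it consists of two cores in different fragments, or of a core and a non-core without an anchor.

**Algorithm 1:** Sweep$(C,\varepsilon)$

1. Start with singleton fragments and no anchors.
2. For each pair $\{p,v\}$ in lexicographic order, if the pair is open:
   - *Hit:* If $d(p,v)\le\varepsilon$, merge the two fragments or set the anchor.
   - *Miss:* Otherwise, do nothing.

A sweep has at most $n$ hits. Its *trace* consists of $C$ and the list of hits, and takes $O(n)$ words. By replaying the trace, we can regenerate all misses without any evaluation. A trace is thus a short certificate that many pairs are far apart, and the certificate remains valid for smaller radii. CODEX stores a few traces, chosen greedily from the largest radius downwards.

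LEMMA 5.2 (COMPONENTS AND ANCHORS). *For every integer $s\in[n]$ there is an index of $O(ns)$ words that turns the core set of any query into a solution. It uses at most $n^2/s+n$ evaluations, $O(n^2s)$ time and $O(ns)$ memory.*

THEOREM 5.3 (ALMOST-LINEAR INDEX). *For every $a\in(0,1/2]$ there is a $b\ge2^{-O(1/a)}$ such that every dataset has an index of $O(n^{1+a})$ words that returns a solution for every query with $O(n^{2-b})$ distance evaluations. A query takes $O(n^{2+b})$ time and $O(n^{1+a})$ memory. Construction and queries are deterministic, and construction takes polynomial time.*

***Discussion.*** The sweep avoids most evaluations, but it still visits every pair. We now replace it to obtain subquadratic time.

### 5.2 Subquadratic Time

Let $\beta=\beta(a/2)$, $s=\lceil n^{\beta/6}\rceil$ and $m=\lceil\sqrt n\rceil$. The construction has three steps.

***Checkpoints.*** For fixed $k$, each object undergoes only $O(\log n)$ essential changes as $\varepsilon$ grows. It suffices to handle a few radii between which few objects change.

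LEMMA 5.4 (CHECKPOINTS). *There is a list of $O(ns\log n)$ queries, called checkpoints, with the following property. For any query, two checkpoints can be located in $O(\log n)$ time such that their solutions yield a solution for the query in $\tilde O(n^2/s)$ time and $O(n)$ memory.*

***Groups.*** Checkpoints with similar radii share almost the same graph. For a group of checkpoints with smallest radius $\varepsilon^-$ and largest radius $\varepsilon^+$, the *band* is the set of pairs with $\varepsilon^-<d(p,v)\le\varepsilon^+$.

LEMMA 5.5 (GROUPS). *The checkpoints can be partitioned into $\tilde O(s\sqrt n)$ groups, each with at most $m$ checkpoints and a band of at most $nm$ pairs. With $O(n^{3/2+a})$ words of index and memory, the band of a given group and the core sets of all its checkpoints can be computed in $\tilde O(n^2/s)$ time.*

***Sketches.*** Connectivity in an induced subgraph can be read off a few matrix-vector products. Let $\mathbf 1_C$ denote the indicator vector of $C$.

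LEMMA 5.6 (SKETCHES, AFTER [1]). *A random seed of $\tilde O(1)$ bits defines, for each radius $\varepsilon$, a list of $O(\log^3n)$ matrices $A\in\mathbb F_2^{n\times n}$, each entry of which is computable in $\tilde O(1)$ time. For fixed $\varepsilon$ and $C\subseteq D$, the following holds with probability at least $1-n^{-3}$. Given $C$ and the vectors $A\mathbf 1_C$, a deterministic $\tilde O(n)$-time procedure finds the components of $G_\varepsilon[C]$, and a neighbor in $C$ for each $p\notin C$ that has one.*

For each group, we take the core sets of its checkpoints as the columns of a matrix $B$. The sketches of one checkpoint are then columns of the products $AB$, and Theorem 4.4 retrieves them.

THEOREM 5.7 (SUBQUADRATIC-TIME INDEX). *For every $a\in(0,1/2]$ there is a $b>0$ such that every dataset has an index of $O(n^{3/2+a})$ words that returns a solution for every query in $O(n^{2-b})$ time and $O(n^{3/2+a})$ memory. Queries are deterministic and always correct. Construction takes expected polynomial time.*

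***Discussion.*** The exponent $3/2$ balances two costs. We store about $n$ words for each of about $n/m$ groups, and a query must recover $m$ core sets of $n$ bits each.

## 6 LOWER BOUND

THEOREM 6.1 (SPACE VERSUS EVALUATIONS). *Let $n\le S\le n^2/1200$. Suppose that every metric dataset of $n$ objects has an index of $S$ bits from which each query is answered by an exact clustering, with probability at least $2/3$ and at most $t$ evaluations. Then $t=\Omega(n^3/S)$.*

The hard datasets have $O(n)$ distinct distance values, so a word carries $O(\log n)$ bits. An index of $O(n)$ words therefore needs $\Omega(n^2/\log n)$ evaluations, and an index of $n^{1+o(1)}$ words needs $n^{2-o(1)}$. Together with Theorem 5.3, this determines the threshold.

COROLLARY 6.2 (THRESHOLD). *Let $c\ge1$ be a constant. An index of $O(n^c)$ words that answers all queries on all datasets with $n^{2-\Omega(1)}$ distance evaluations exists if and only if $c>1$.*

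## 7 CONCLUSIONS

We determined the space exponent at which an exact index for both DBSCAN parameters starts to save a polynomial factor in distance evaluations. Linear space is not enough, and any larger exponent is. With any exponent above $3/2$, the total query time is subquadratic as well.

***Future Work.*** With $n^{1+a}$ words, we save a factor $n^{2^{-O(1/a)}}$ in evaluations, whereas the lower bound permits about $n^a$. We do not close this gap. We also do not know whether subquadratic total time is possible below space $n^{3/2}$.

## A PROOFS

Let $0=\delta_1<\dots<\delta_J$ be the distinct values of $d$, and let $\delta_{J+1}=\infty$. The graph $G_\varepsilon$ is the same for all $\varepsilon\in[\delta_i,\delta_{i+1})$.

---

LEMMA 4.2 (ADDITIVE CODE).

PROOF. Let $\ell=\lceil5/a\rceil$, $q=2^\ell$ and $\beta=1/(2\ell q^4)$. Let $h$ be minimal with $q^h\ge M$, so that $q^h\le qM$. Identify $[M]$ with the first $M$ vectors of $Q=\{0,\dots,q-1\}^h$.

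**Coloring.** An integer vector with $\|\Delta\|_2^2\le h$ also has $\|\Delta\|_1\le h$. There are at most $2^h\binom{2h}{h}\le8^h$ such vectors, including zero. Greedy coloring therefore gives a map $\chi:Q\to\{0,\dots,8^h-1\}$ with $\chi(x)\ne\chi(x')$ whenever $0<\|x-x'\|_2^2\le h$.

**The maps.** Let $f(x)$ and $g(y)$ be the numbers with the mixed-radix digits

$$(x_1,\dots,x_h,\|x\|_2^2,\chi(x))\qquad\text{and}\qquad(y_1,\dots,y_h,\|y\|_2^2,0).$$

The radices are $2q$ for the first $h$ digits, then $2hq^2$, then $8^h$. No carries occur in $f(x)+g(y)$. We may thus take $L=2hq^2\,16^hq^h$. Since $16^h=(q^h)^{4/\ell}\le(qM)^{4a/5}$ and $h=O(\log M)$, we have $L=O(M^{1+a})$.

**The sets.** Let $\mu_y$ be the mean of $\|x-y\|_2^2$ for uniform $x\in Q$, and let

$$R_y=\{x\in[M]:\ |\,\|x-y\|_2^2-\mu_y|>h/2\}.$$

The squared distance is a sum of $h$ independent terms in $[0,q^2]$. By Hoeffding's inequality,

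$$|R_y|\le2q^he^{-h/(2q^4)}\le2(q^h)^{1-\beta}=O(M^{1-\beta}).$$

Membership in $R_y$ can be tested in $O(h)$ time.

**Property (1).** Suppose that $f(x)+g(y)=f(x')+g(y')$, and let $\Delta=x'-x$. Comparing digits gives $y'=y-\Delta$, $\chi(x)=\chi(x')$, and

$$\|x\|_2^2+\|y\|_2^2=\|x+\Delta\|_2^2+\|y-\Delta\|_2^2.$$

The last equation says that $\langle x-y,\Delta\rangle=-\|\Delta\|_2^2$. Hence

$$\|x'-y\|_2^2=\|x-y\|_2^2-\|\Delta\|_2^2.$$

If $x,x'\notin R_y$, both squared distances are within $h/2$ of $\mu_y$, so $\|\Delta\|_2^2\le h$. As $x$ and $x'$ have the same color, $\Delta=0$. □

---

LEMMA 4.3 (COLUMNS FROM ROWS).

PROOF. Pad the table with zero rows and cut it into at most $2n/M$ blocks of $M$ rows. Store $f$, $g$ and the encoding of each block, which takes $O(\lambda Ln/M)$ words. Decoding one block uses $O(M^{1-\beta})$ rows, one at a time, and $O(\lambda(L+M^{2-\beta}))=O(\lambda M^{2-\beta})$ time. Summing over the blocks gives the bounds. □

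---

THEOREM 4.4 (COLUMNS OF A PRODUCT).

PROOF. We use two published facts.

(F1) For every $\eta>0$, an $M^4\times M^4$ matrix can be multiplied by an $M^4\times M$ matrix over $\mathbb F_2$ by a recursive bilinear algorithm with $O(M^{8+\eta})$ operations. This is [13, Theorem 1.1] with exponent $1/4<0.302$, combined with the symmetry of the three dimensions [13, Section 1]. *Bilinear* means that every multiplication combines a linear form in the first matrix with a linear form in the second. The algorithm remains correct for entries in a polynomial ring over $\mathbb F_2$.

(F2) Polynomials over $\mathbb F_2$ of degree less than $\Lambda$ can be multiplied in $\tilde O(\Lambda)$ time [6].

**Setup.** Let $r=\lceil5/a\rceil$. After padding with zeros, which increases $n$ by a constant factor, we have $n=M^{r+4}$ for an integer $M$. Split the columns of $B$ into $M^4$ batches of $M^r$ columns, and treat each batch separately. Within a batch, columns are indexed by $y\in[M]^r$. The rows of $A$ are indexed by $(w,x)\in[M^4]\times[M]^r$.

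Define $a_1=1/r$, $\beta_i=\beta(a_i)$ and $a_{i+1}=\beta_i/(2r)$. Since $\beta_i\le a_i$, these sequences decrease. Let $(L_i,f_i,g_i,R^i)$ be the code of Lemma 4.2 on $[M]$ with parameter $a_i$, and let $\Lambda_i=\prod_{j>i}L_j$. We have $a_j\le1/r$ for all $j$, and $a_j\le\beta_i/(2r)$ for $j>i\ge1$. Therefore

$$\Lambda_0=O(M^{r+1}),\qquad M^{r-i}\le\Lambda_i=O(M^{r-i+\beta_i/2})\quad(1\le i\le r).\tag{2}$$

For $0\le i\le r$, define polynomials in the indeterminates $X_{i+1},\dots,X_r$ by

$$Y_i[w,x_{\le i};\,y_{\le i}]=\sum_{x_{>i},\,y_{>i}}(AB)[(w,x),y]\ \prod_{j>i}X_j^{f_j(x_j)+g_j(y_j)}.$$

Each has degree less than $L_j$ in $X_j$, so it is a vector of $\Lambda_i$ bits. Note that $Y_r$ is the product itself.

The summary consists of the codes and of $Y_0[w]$ for all $w$ and all batches. It has $O(M^8\Lambda_0)=O(nM^5)=O(n^{1+a})$ bits.

**Rounds.** Let $y^*$ be the requested column. After round $i$, we will know $Y_i[w,x_{\le i};y^*_{\le i}]$ for all $w$ and $x_{\le i}$. For $i=0$ this is the summary, and for $i=r$ it is the answer.

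Consider round $i\ge1$ and fix $(w,x_{<i})$. By definition, the coefficients of $Y_{i-1}[w,x_{<i};y^*_{<i}]$ with respect to $X_i$ form the encoding, under code $i$, of the $M\times M$ table

$$(x_i,y_i)\ \mapsto\ Y_i[w,x_{\le i};\,y^*_{<i},y_i].$$

We want column $y_i^*$ of this table. It suffices to compute the rows $x_i\in R^i_{y_i^*}$ and decode. These rows factor as

$$Y_i[w,x_{\le i};\,y^*_{<i},y_i]=\sum_{v\in[n]}A_i[w,x_{\le i};v]\cdot B_i[v;y_i],$$

where

$$A_i[w,x_{\le i};v]=\sum_{x_{>i}}A[(w,x),v]\prod_{j>i}X_j^{f_j(x_j)},$$

$$B_i[v;y_i]=\sum_{y_{>i}}B[v,(y^*_{<i},y_i,y_{>i})]\prod_{j>i}X_j^{g_j(y_j)}.$$

For fixed $x_{\le i}$, and with $w$ and $y_i$ varying, this is the product of an $M^4\times n$ matrix and an $n\times M$ matrix. We split it into $n/M^4$ block products and apply (F1) with $\eta=\beta_i/4$.

**Time.** By (2), an entry of $A_i$ or $B_i$ can be formed in $O(\Lambda_i)$ time. Every polynomial that occurs in the bilinear algorithm has degree less than $L_j$ in $X_j$. Substituting $X_j\mapsto X^{L_{i+1}\cdots L_{j-1}}$ thus represents it faithfully as a univariate polynomial of degree less than $\Lambda_i$. By (F2), one block product takes $\tilde O(M^{8+\eta}\Lambda_i)$ time, including the formation of its entries.

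There are $O(M^{i-\beta_i})$ choices of $x_{\le i}$ with $x_i\in R^i_{y_i^*}$. The products of round $i$ therefore take time

$$\tilde O\Big(M^{i-\beta_i}\cdot\frac{n}{M^4}\cdot M^{8+\beta_i/4}\cdot M^{r-i+\beta_i/2}\Big)=\tilde O\big(n^2M^{-\beta_i/4}\big).$$

Decoding the $M^{i+3}$ tables takes $O(M^{i+3}\cdot M^2\cdot\Lambda_i)=O(nM^2)=O(n^{3/2})$ time. Hence any positive $\gamma<\beta_r/(4(r+4))$ works.

**Memory.** The tables of one round take $O(nM^2)$ bits. We run the block products one at a time, and each uses $O(M^9\Lambda_i)=O(nM^5)$ memory. □

---

LEMMA 5.1 (CORES).

PROOF. Let $T[p,k]$ be the identifier of the $k$-th object in order of distance from $p$, counting $p$ itself and breaking ties by identifier. A row of $T$ takes $n$ evaluations and one sort. Lemma 4.3 with $M=n$ and $\lambda=1$ recovers column $k$ from $O(n^{1-\beta})$ rows. An object $p$ is a core if and only if $d(p,T[p,k])\le\varepsilon$, which takes $n$ further evaluations to check for all $p$. □

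---

LEMMA 5.2 (COMPONENTS AND ANCHORS).

PROOF. **The sweep.** A pair that is not open never becomes open. Hence no edge of $G_\varepsilon$ is open at the end of Algorithm 1. All merges and anchors use edges of $G_\varepsilon$, so the result is a solution. Each hit removes a fragment or anchors a non-core, so there are at most $n$ hits.

We store fragments as labels and relabel in $O(n)$ time per hit. A sweep or a replay then takes $O(n^2)$ time and $O(n)$ memory. In a replay, the misses are exactly the open pairs that are not on the list of hits.

**Construction.** For $i=J,\dots,1$ and, within each $i$, for $k=1,\dots,n$, run the sweep for $(\delta_i,k)$. If it has more than $n^2/s$ misses that are not misses of an already stored trace, store its trace with the label $\delta_{i+1}$. Every miss of a stored trace has distance at least the label of that trace. Each stored trace contributes more than $n^2/s$ new pairs, so at most $s$ traces are stored.

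**Query.** Run the sweep for $(\varepsilon,k)$, and replay all stored traces whose label exceeds $\varepsilon$ in lockstep with it. If the current pair is open and is a miss in one of the replays, its distance exceeds $\varepsilon$, and we skip the evaluation. This does not change the course of the sweep.

Let $\varepsilon\in[\delta_i,\delta_{i+1})$. Our sweep is identical to the one for $(\delta_i,k)$. All traces stored up to and including the construction step for $(\delta_i,k)$ have labels of at least $\delta_{i+1}>\varepsilon$, so they are replayed. If the trace for $(\delta_i,k)$ was stored, no miss is evaluated. Otherwise, the construction rule shows that at most $n^2/s$ misses are evaluated. The hits add at most $n$ evaluations. □

---

THEOREM 5.3 (ALMOST-LINEAR INDEX).

PROOF. Let $b=\beta(a)\le a$, and combine Lemma 5.1 with Lemma 5.2 for $s=\lceil n^b\rceil$. □

---

LEMMA 5.4 (CHECKPOINTS).

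PROOF. Fix $k$. The *level* of an object at radius $\varepsilon$ is 0 if it is noise, 1 if it is a border object, and $2+\lfloor\log|K|\rfloor$ if it is a core in component $K$. Levels do not decrease as $\varepsilon$ grows. Their sum $\Phi(\varepsilon)$ lies between $0$ and $n(2+\log n)$.

Partition the values $\delta_i$ according to $\lfloor\Phi(\delta_i)s/n\rfloor$. This gives $O(s\log n)$ runs of consecutive values. The first and the last value of each run, paired with $k$, are checkpoints.

Given $\varepsilon$, use binary search to find the last run whose first value $\varepsilon_0$ is at most $\varepsilon$. Let $\varepsilon_1$ be its last value. Replacing $\varepsilon$ by $\min(\varepsilon,\varepsilon_1)$ does not change $G_\varepsilon$, so we may assume that $\varepsilon_0\le\varepsilon\le\varepsilon_1$.

From the two solutions, compute the set $U$ of objects whose levels at $\varepsilon_0$ and $\varepsilon_1$ differ. Then $|U|\le\Phi(\varepsilon_1)-\Phi(\varepsilon_0)<n/s$. We scan all distances from $U$ twice.

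**Cores.** The first scan decides which objects of $U$ are cores at $\varepsilon$. Every other object has the same type (core, border or noise) at $\varepsilon$ as at $\varepsilon_0$.

**Anchors.** A border object outside $U$ keeps its anchor from $\varepsilon_0$. For non-cores in $U$, the second scan finds an anchor if there is one.

**Components.** Start with the components at $\varepsilon_0$ and a singleton for each new core. During the second scan, merge along all edges of $G_\varepsilon$ between cores that have an endpoint in $U$.

It remains to consider an edge between two cores outside $U$. Its endpoints lie in one component $K$ at $\varepsilon_1$. Their levels did not change, so the component of each endpoint at $\varepsilon_0$ contains more than half of $K$. These two components intersect, so they are equal, and the edge causes no merge. □

---

LEMMA 5.5 (GROUPS).

PROOF. Sort the checkpoints by radius. Extend the current group until the next checkpoint would violate one of the two size bounds, and then start a new group.

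At most $O(ns\log n/m)$ groups end because they have $m$ checkpoints. If a group ends because of its band, more than $nm$ pairs have distances in $(\varepsilon^-,\varepsilon']$, where $\varepsilon'$ is the smallest radius of the next group. These intervals are disjoint, so at most $n/m$ groups end in this way. The number of groups is thus $\Gamma=\tilde O(s\sqrt n)$.

For each group, store its checkpoints and the counts $|N_{\varepsilon^-}(p)|$ for all $p$. This takes $\tilde O(sn^{3/2})$ words.

Call $p$ *heavy* for a group if it belongs to more than $ms$ pairs of the band. At most $2n/s$ objects are heavy for one group. Define a table with one row per object and one column per group. A cell holds a flag if the object is heavy, and the list of its partners in the band otherwise. Cells have $\lambda=O(ms)$ words.

Pad the table to $M=\max(\Gamma,m)$ columns, so that $\sqrt n\le M\le n$ and $\lambda M=\tilde O(ns^2)$. A row can be computed in $\tilde O(ns^2)$ time by sorting the distances of its object. Store the summary of Lemma 4.3 with parameter $a/2$. It has $O(sn^{3/2+a/2})=O(n^{3/2+a})$ words.

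Recovering a column takes time

$$\tilde O(nM^{-\beta}\cdot ns^2)=\tilde O(n^{2-\beta/2}s^2)=\tilde O(n^2/s).$$

We complete the band by scanning all distances of the heavy objects, in $O(n^2/s)$ time.

For a checkpoint $(\varepsilon,k)$ of the group, $|N_\varepsilon(p)|$ is the stored count plus the number of band pairs at $p$ with distance at most $\varepsilon$. After sorting the band, we obtain all core sets of the group in $\tilde O(nm)$ time. □

---

LEMMA 5.6 (SKETCHES).

PROOF. Give each pair $e$ a distinct identifier of $O(\log n)$ bits. The seed consists of $\Theta(\log n)$ independent random affine maps $H_\rho$ over $\mathbb F_2$ from identifiers to strings of $I=\lceil2\log n\rceil+2$ bits. The values of each map are uniform and pairwise independent.

For a set $E$ of pairs, its *sketch* has one entry for each $\rho$ and each $i\in[I]$. The entry is the sum of the identifiers of those $e\in E$ for which $H_\rho(e)$ begins with $i$ zeros.

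Let $E\neq\emptyset$, and choose $i$ such that $\nu=|E|2^{-i}\in(1/4,1/2]$. By pairwise independence, exactly one pair is selected with probability at least $\nu(1-\nu)\ge1/8$. So, for each $\rho$, some entry is the identifier of a member of $E$ with probability at least $1/8$.

Let $E_p$ be the set of edges of $G_\varepsilon$ from $p$ to $C$. Each bit of its sketch has the form $(A\mathbf 1_C)[p]$. Here $A[p,v]=1$ if and only if $\{p,v\}$ is an edge of $G_\varepsilon$, it is selected by $(\rho,i)$, and the relevant bit of its identifier is 1. This defines $O(\log^3n)$ matrices, which do not depend on $C$. In the following procedure, we verify each candidate edge by its endpoints and one evaluation, so we never accept a wrong edge.

**Neighbors.** For $p\notin C$, test all entries of the sketch of $E_p$. If $E_p\neq\emptyset$, this fails with probability at most $(7/8)^{\Theta(\log n)}$.

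**Components.** Start with singleton fragments of $C$. For a fragment $F$, the sum of the sketches of $E_p$ over $p\in F$ is the sketch of the edges of $G_\varepsilon[C]$ that leave $F$, because internal edges cancel. In round $\rho$, every fragment tests its entries for $H_\rho$, and we merge along the edges found.

The fragments at the start of round $\rho$ are independent of $H_\rho$. Each fragment with a leaving edge therefore finds one with probability at least $1/8$. If $j$ fragments succeed, the number of fragments with a leaving edge drops by at least $j/2$. Its expectation thus shrinks by a factor of $15/16$ or better in each round.

With a sufficiently large constant in $\Theta(\log n)$, the total failure probability is at most $n^{-3}$. Each round takes $\tilde O(n)$ time. □

---

THEOREM 5.7 (SUBQUADRATIC-TIME INDEX).

PROOF. **Construction.** Build the structures of Lemmas 5.4 and 5.5. We need a seed for which Lemma 5.6 succeeds at every checkpoint, applied to the core set of the checkpoint and the radius $\varepsilon^-$ of its group. There are fewer than $n^2$ checkpoints, so a random seed has this property with probability at least $1-1/n$. We draw and test seeds until we find one, and we store it.

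For each group, let $B$ have the indicator vectors of its core sets as columns, padded with zero columns to size $n\times n$. For each of the $O(\log^3n)$ matrices $A$ at radius $\varepsilon^-$, store the summary of Theorem 4.4 for $AB$, with parameter $a/2$. These summaries take

$$\tilde O(s\sqrt n\cdot n^{1+a/2})=O(n^{3/2+a})$$

bits in total, since $s=O(n^{a/12})$.

**Query.** By Lemma 5.4, it suffices to solve two checkpoints. For a checkpoint $(\varepsilon,k)$ with core set $C$, we proceed in four steps.

1. Compute the band and the matrix $B$ of its group (Lemma 5.5). Every entry of $B$, and of each $A$, is now available in $\tilde O(1)$ time.
2. Retrieve the vectors $A\mathbf 1_C$, which are columns of the products $AB$ (Theorem 4.4).
3. Compute the components of $G_{\varepsilon^-}[C]$ and the anchors that use edges of $G_{\varepsilon^-}$ (Lemma 5.6).
4. Go through the band pairs of distance at most $\varepsilon$, merging components and setting missing anchors.

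The edges of $G_\varepsilon$ are those of $G_{\varepsilon^-}$ together with the pairs in step 4, so the result is a solution. The total time is $\tilde O(n^2/s+n^{2-\gamma(a/2)})$, and the memory is $O(n^{3/2+a})$. Any positive $b<\min\{\beta(a/2)/6,\ \gamma(a/2)\}$ works. □

---

THEOREM 6.1 (SPACE VERSUS EVALUATIONS).

PROOF. In this proof, let $m=\lceil48S/n\rceil$ and $q=\lfloor n/(3m)\rfloor$. The assumptions on $S$ give $48\le m\le49S/n$, $q\ge8$ and $q\ge n/(6m)$. In particular,

$$S\le m^2q/8\qquad\text{and}\qquad m+2\le m^2q/8.\tag{3}$$

**Datasets.** Take disjoint sets $U_1,\dots,U_{2m},V_1,\dots,V_m$ of $q$ objects each. For each $j\in[m]$ and each $i\le m+j$, choose a perfect matching between $U_i$ and $V_j$. We call these the matchings of *layer* $j$. Their pairs have distance $\varepsilon_j=1+j/(m+1)$. All other pairs of distinct objects have distance 2, including those that involve leftover objects. All nonzero distances lie in $[1,2]$, so $d$ is a metric.

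Consider the query $(\varepsilon_j,m+j+1)$. An object of $V_i$ has neighborhood size $m+i+1$ if $i\le j$, and 1 if $i>j$. Every other object has neighborhood size at most $j+1$. The cores are thus exactly the objects of $V_j$. Each forms a cluster together with its partners in layer $j$. Hence the answer reveals all matchings of layer $j$.

**Fixing the randomness.** Choose all matchings uniformly at random. By averaging, we can fix all random bits of the index and the query algorithm so that the expected fraction of wrong answers among the $m$ queries is at most $1/3$. By Markov's inequality, at least a third of the datasets have at least $m/2$ correct answers.

Consequently, there is a set $W\subseteq[m]$ with $|W|\ge m/2$ such that all queries in $W$ are answered correctly on a fraction of at least $1/(3\cdot2^m)$ of the datasets. Let $E=q\sum_{j\in W}(m+j)\ge m^2q/2$ be the number of matched pairs in the layers of $W$.

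**Encoding.** For such a dataset, run the queries in $W$ one after another. They make at most $mt$ evaluations. Mark an evaluation if it is the first one of a matched pair in a layer of $W$. At most $E$ evaluations are marked.

The index, the matchings outside $W$ and the set of marked positions determine the dataset, because they allow us to replay all queries in $W$. Indeed, a marked pair has the distance $\varepsilon_j$ given by its endpoint in $V_j$. An unmarked pair of distinct objects is either already known to be matched or has distance 2. The answers then reveal the layers of $W$.

For every $x\ge1$, the number of possible sets of marked positions is at most

$$\sum_{i\le E}\binom{mt}{i}\le x^E(1+1/x)^{mt}\le x^Ee^{mt/x}.$$

The layers of $W$ can be chosen in $(q!)^{E/q}\ge(q/e)^E$ ways. With $x=q/8$, counting gives

$$(q/e)^E\le3\cdot2^{m+S}\,(q/8)^E\,e^{8mt/q}.$$

Since $8/e>2$, taking logarithms yields $E\le S+m+2+12mt/q$. By (3) and $E\ge m^2q/2$, we obtain $t\ge mq^2/48=\Omega(n^2/m)=\Omega(n^3/S)$. □

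---

COROLLARY 6.2 (THRESHOLD).

PROOF. For $c>1$, apply Theorem 5.3 with $a=\min\{c-1,1/2\}$. For $c=1$, apply Theorem 6.1 with $S=O(n\log n)$. □
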